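# Two-sided computable convergence rate bounds for ratio consensus algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We complement the computable upper bound $\eta_2/2$ of Gerencsér [6] on the almost sure convergence rate of ratio consensus with a lower bound. The result covers asynchronous protocols and a class of synchronous ones on directed networks, and both sides are obtained from a single Lyapunov equation of the size of the network. It implies that $\eta_2/2$ is asymptotically the exact rate on slowly mixing graphs, with relative error $O(p^{-1}\log p)$ on directed and undirected tori of $p$ nodes. For directed gossip we also treat well-connected graphs. If the transmitted fraction is $\beta$, the degrees are of order $d$ and the spectral gap is $\gamma$, then the rate and $\eta_2/2$ are both asymptotic to $-\beta\min\{\gamma,1-\beta\}/p$ once $d/\gamma$ exceeds a suitable power of $\log p$.

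## I. Introduction

*Ratio consensus* goes back to the *push-sum* algorithm of Kempe et al. [1] and the *weighted gossip* of Bénézit et al. [2]. The nodes of a directed network pass on fractions of a value and of a weight, and the quotient of the two converges at every node to the average of the inputs. The efficiency of a protocol is measured by the almost sure (a.s.) exponential rate of this convergence.

Iutzeler et al. [3] bounded this rate along a subsequence of times. Gerencsér and Gerencsér [4] identified it through Lyapunov exponents, which cannot be computed in general [5]. For i.i.d. updates, Gerencsér [6] then proved the upper bound $\eta_2/2$, obtained from the expected tensor square of an update matrix.

Gerencsér and Kornyik reduced the cost of such bounds, with their sharpest formulas requiring transitive networks [7], [8], and extended the result of [6] to Markovian updates [9]. Column-allowable updates are treated by Gerencsér and Szemerédi [10]. The computable estimates of the rate in [6]–[9] are upper bounds, and their accuracy is assessed by simulation.

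The reverse direction requires a different argument, because a mean square can be carried by rare trajectories. Fagnani and Zampieri [11] proved concentration around the mean square behavior for linear consensus on large networks. Their estimates concern a given time and do not determine the exponent. General lower bounds on Lyapunov exponents use non-negativity [12], which is lost on the zero-sum subspace, or minimize a one-step growth over all states [13].

This paper provides a *computable lower bound* and uses it to prove that the bound of [6] is *asymptotically exact* on broad families of networks. The main new tool is a restart argument. It turns a finite-time estimate for one initial vector, valid with constant probability, into an a.s. lower bound on the rate.

Several auxiliary ideas are known. Transposing the process is the duality between potlatch and smoothing processes, see [14]. Related second moment recursions appear in [7], [8], [14]. Lemma 13 follows Lyons and Oveis Gharan [15], and the fractional moment method of Lemma 14 is familiar from multiplicative cascades [16].

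## II. Technical setup and main results

Consider $p\ge2$ agents with inputs $x_0\in\mathbb R^p$, whose average is $\bar x$, and with weights $w_0=\mathbf 1$. The updates are
$$x_n=A_nx_{n-1},\qquad w_n=A_nw_{n-1},$$
where the $A_n$ are i.i.d. column-stochastic matrices. No agent sends more than a fraction $\beta<1$ in one step. Put $M_n=A_n\cdots A_1$, $J=\mathbf 1\mathbf 1^\top/p$ and $N_n=M_n(I-J)$. With $\rho$ denoting the spectral radius, let
$$\eta_k=\log\rho\big(\mathbb E(A_1^{\otimes k})(I-J)^{\otimes k}\big),\qquad \lambda_2=\lim_{n\to\infty}\frac1n\log\|N_n\| .$$
The second Lyapunov exponent $\lambda_2$ is an a.s. constant, by the Fürstenberg–Kesten theorem.

Let $Q=\mathbb EA_1^\top$, let $\pi$ be its stationary distribution, and set $D=\pi_{\max}/\pi_{\min}$ and $z_0=e^{\eta_1}$. For $r\in\mathbb R^p$ write
$$\Gamma_i(r)=\sum_jQ_{ij}(r^j-r^i)^2,\qquad \mathcal E(r)=\sum_i\pi_i\Gamma_i(r).$$
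For $z>z_0$ define
$$b(z)=\beta\max_k\frac1{\pi_k}\sum_{n\ge0}z^{-2n-2}\,\mathcal E(Q^ne_k).\tag{1}$$

This quantity is accessible. If $W$ is the matrix of the quadratic form $\mathcal E$ and $Q_0=Q-\mathbf 1\pi^\top$, then the sums in (1) are the diagonal entries of the solution $R$ of the $p\times p$ Lyapunov equation $z^2R-Q_0^\top RQ_0=W$.

**Theorem 1.** *Let Assumption 4 below hold, with its constants $\sigma,\iota$. For every non-constant $x_0$,*
$$\lim_{n\to\infty}\frac1n\log\sum_{i=1}^p\Big|\frac{x_n^i}{w_n^i}-\bar x\Big|=\lambda_2\quad\text{a.s.}\tag{2}$$
*For every $z\in(z_0,1)$ with $b=b(z)<1$,*
$$\eta_1-\frac{CD\log K}{\iota^2(1-b)^2}\,\log\frac z{z_0}\ \le\ \lambda_2\ \le\ \frac{\eta_2}2\ \le\ \eta_1+\log\frac z{z_0},\tag{3}$$
*where $C$ is an absolute constant and $K=pD/\big(\sigma\iota(1-b)(1-z)\big)$.*

No symmetry or reversibility is needed here. The two sides are close when $z$ can be taken near $z_0$.

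To describe such cases, let $P$ be the simple random walk on a connected simple graph, and let $\gamma$ be the smallest non-zero eigenvalue of $L=I-P$. Denote by $m_k(x)$ the $k$-th diagonal entry of the spectral projection of $L$ corresponding to $(0,x]$, and set $\mu=\max_km_k(4\gamma)$. Adjoints are taken in $\ell^2(\pi)$.

**Theorem 2.** *Let Assumption 4 hold, and let $Q$ be normal with $(Q+Q^*)/2=I-hL$. Suppose that, for some $\varepsilon>0$, we have $\min\{\sigma,\iota,1-\beta-h\}\ge\varepsilon$ and $D\sqrt\gamma\le\varepsilon/64$. Then $\mu\le16D\sqrt\gamma$, and*
$$\big(1+C_\varepsilon D\mu\log(p/h)\big)\,\eta_1\ \le\ \lambda_2\ \le\ \frac{\eta_2}2\ \le\ (1-C_\varepsilon\mu)\,\eta_1 ,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

In this setting $D$ is the ratio of the largest and the smallest degree.

On well-connected graphs $\eta_1$ and $\eta_2/2$ may differ by a constant factor. The next theorem shows that the rate then follows $\eta_2/2$. It concerns *directed gossip*, the reference protocol of [6], where a uniformly chosen agent sends the fraction $\beta$ to a uniformly chosen neighbor.

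**Theorem 3.** *Fix $\beta\in(0,1)$ and an upper bound on $D$. There are $c,C>0$ such that, for directed gossip on any connected graph whose minimum degree $d$ satisfies $d/\gamma\ge C$, both $\lambda_2$ and $\eta_2/2$ are of the form*
$$-\frac\beta p\,\min\{\gamma,\,1-\beta\}\,(1+\vartheta),\qquad|\vartheta|\le C\Big(\frac\gamma d\Big)^{c}\log p .$$

Thus, for directed gossip with comparable degrees, the bound of [6] can fail to be asymptotically exact only if the degrees and $1/\gamma$ are both at most polylogarithmic in $p$.

## III. Local protocols

A lower bound requires some control on the action of an individual agent. We use the following conditions.

**Assumption 4.** The matrices $A_n$ are i.i.d., non-negative and column-stochastic, and:

- $Q$ is irreducible.
- The smallest positive entry $\alpha_1$ of $A_1$ satisfies $\mathbb E\log\alpha_1>-\infty$.
- The diagonal entries of $A_1$ are at least $1-\beta$, where $0<\beta<1$.
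- The protocol is of one of two types.
  - *Asynchronous:* at most one column of $A_1$ differs from the corresponding column of $I$. Here we set $\sigma=1-\beta$ and $\iota=1$.
  - *Synchronous:* $\beta<1/2$, the columns of $A_1$ are independent, and each equals the corresponding column of $I$ with probability at least $\iota>0$. Here we set $\sigma=1-2\beta$.

An agent may have several recipients, and the transmitted fractions may be random. All three protocols simulated in [6] are included. A positive diagonal and an irreducible mean imply primitivity [2], so the assumptions of [6] hold. Also $0<z_0<1$, because $Q$ is primitive and has trace greater than $1$.

The restriction $\beta<1/2$ in the synchronous case is necessary. On a hypercube, let each agent either stay silent or send one half to a uniform neighbor, with equal probabilities. With positive probability, in $\log_2p$ consecutive steps all agents send along the first coordinate, then along the second, and so on. The product of these updates is $J$. Hence $\lambda_2=-\infty$, although $\eta_1$ and $\eta_2$ are finite.

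**Lemma 5.** *Under Assumption 4, $b(1)\le\beta/\min_iQ_{ii}$.*

The proof is deferred to the Appendix. By continuity, an admissible $z$ in Theorem 1 therefore always exists in the synchronous case. In the asynchronous case it exists whenever each agent is the sender with probability less than $(1-\beta)/\beta$.

## IV. The exact rate and the transposed process

We use two known results.

**Proposition 6** ([6, Lemma 10 and Corollary 12], specialized). *Under Assumption 4, $\frac1n\log\min_iw_n^i\to0$ a.s., and $\lambda_2\le\eta_2/2$.*

**Proposition 7** (Furstenberg and Kifer [17]). *Let $g_n$ be i.i.d. invertible linear maps of a finite-dimensional real space, with $\log^+\|g_1\|$ and $\log^+\|g_1^{-1}\|$ integrable. Suppose that no proper non-zero subspace is invariant under the support of $g_1$. Then, for each $y\ne0$, $\frac1n\log\|g_n\cdots g_1y\|$ converges a.s. to the top Lyapunov exponent.*

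**Lemma 8.** *Under Assumption 4, (2) holds for every non-constant $x_0$.*

This is derived from the two propositions in the Appendix.

Independence and the identity $(I-J)A_n(I-J)=A_n(I-J)$ give $\mathbb E(N_n^{\otimes2})=\big(\mathbb E(A_1^{\otimes2})(I-J)^{\otimes2}\big)^n$. Consequently,
$$\mathbb E\|N_n\|^2=O(z^{2n})\quad\Longrightarrow\quad\eta_2/2\le\log z.\tag{4}$$

For the lower bound we work with the Markov chain
$$r_n=G_nr_0,\qquad G_n=A_n^\top\cdots A_1^\top ,$$
and with the seminorm $\operatorname{osc}r=\max_ir^i-\min_ir^i$. The matrix $G_n^\top$ has the law of $M_n$, and
$$\operatorname{osc}(G_nr)\le\tfrac12\operatorname{osc}(r)\max_{i,j}\|G_n^\top(e_i-e_j)\|_1 .\tag{5}$$
Hence any constant that a.s. bounds $\liminf\frac1n\log\operatorname{osc}r_n$ from below is at most $\lambda_2$.

Each step replaces coordinates by convex combinations and moves them by at most $\beta\operatorname{osc}r_n$. In the asynchronous case only one coordinate moves. In both cases, therefore,
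$$\sigma\operatorname{osc}r_n\le\operatorname{osc}r_{n+1}\le\operatorname{osc}r_n .\tag{6}$$

If $\mathbb E\operatorname{osc}(G_nr)\to0$ for all $r$, then the nested ranges of the vectors $r_n$ a.s. shrink to a point $r_\infty$. By linearity, $r_\infty=\omega^\top r_0$ for a random probability vector $\omega$.

## V. A restart argument

The chain may occasionally reach a direction that contracts very fast, and we have to show that it recovers. The idea is that two vectors differing by a substantial multiple of a slowly contracting vector cannot both contract fast.

We say that agent $i$ makes a *$\delta$-jump* if $|r_{n+1}^i-r_n^i|\ge\delta$ for some $n$.

**Lemma 9.** *Let Assumption 4 hold, let $S$ be a set of agents and let $\delta>0$. Suppose that the Borel set $U\subset\mathbb R^p$ contains at least one of $r$ and $r+\kappa e_i$ whenever $r\in\mathbb R^p$, $i\in S$ and $|\kappa|\ge\delta$. Then*
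$$\mathbb P\big((r_n)\text{ visits }U\big)\ge\frac\iota7\,\mathbb P(\text{some }i\in S\text{ makes a }\delta\text{-jump}).$$

*Proof.* In the asynchronous case, one of the two states adjacent to such a jump lies in $U$.

In the synchronous case, fix $r$ and let $r'=A_1^\top r$, which has independent coordinates. Put $\epsilon_i=\mathbb P(|r'^i-r^i|\ge\delta)$. Let $r^{(i)}$ be $r'$ with its $i$-th coordinate reset to $r^i$. This vector is independent of $r'^i$, and $\mathbb P(r'\in U)\ge\iota\,\mathbb P(r^{(i)}\in U)$.

If $i\in S$ jumps, then $r'$ or $r^{(i)}$ is in $U$. So for any $S'\subset S$,
$$\mathbb P(\text{a jump in }S'\text{ in this step})\le\Big(1+\iota^{-1}\sum_{i\in S'}\epsilon_i\Big)\mathbb P(r'\in U).$$
If $\sum_S\epsilon_i\le2$, take $S'=S$. Otherwise choose $S'$ with $1\le\sum_{S'}\epsilon_i\le2$, which makes the left side at least $1-1/e>1/2$. In either case, a jump in $S$ has probability at most $(6/\iota)\,\mathbb P(r'\in U)$.

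Let $\tau$ be the hitting time of $U$. The probability that a jump in $S$ ever occurs is at most
$$\mathbb P(\tau<\infty)+\sum_{n\ge0}\mathbb P(\tau>n,\ \text{a jump in }S\text{ at step }n+1)\le\Big(1+\frac6\iota\Big)\mathbb P(\tau<\infty).\qquad\blacksquare$$

**Proposition 10.** *Let Assumption 4 hold. Let $0<\zeta<z<1$, $T=\lfloor1/\log(z/\zeta)\rfloor$ and $\theta_0,\theta_1\in(0,1]$. Suppose that, for some $H\ge\max\{2/(1-z),1/\sigma,1/\iota,1/\theta_0,1/\theta_1\}$,*

*(a) $\mathbb E\operatorname{osc}(G_nr)\le Hz^n\operatorname{osc}r$ for all $n$ and $r$;*

*(b) $\mathbb P(\omega^i\ge1/H)\ge\theta_0$ for all $i$;*

*(c) $\mathbb P\big(\operatorname{osc}(G_Te_k)\ge\zeta^T/H\big)\ge\theta_1$ for some $k$.*

*Then*
$$\lambda_2\ge\log\zeta-\frac{10^5\log H}{\iota^2\theta_0\theta_1}\log\frac z\zeta .$$

*Proof.* Note that $H\ge2$, and that $\omega$ exists by (a). Take any $r_0$ with $\operatorname{osc}r_0=1$.

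*Step 1: agent $k$ jumps.* Let $Z_\delta=\sum_n\min\{\delta,\operatorname{osc}r_n\}$. If agent $i$ makes no $\delta$-jump, then $|r_\infty-r_0^i|\le Z_\delta$. By (a),
$$\mathbb EZ_\delta\le\sum_n\sqrt{\delta Hz^n}\le\sqrt\delta\,H^2 .\tag{7}$$
Some agent always has $|r_\infty-r_0^i|\ge1/2$. By Markov's inequality, some agent thus makes an $H^{-8}$-jump with probability at least $1-2H^{-2}\ge1/2$.

Consider the set
$$U_1=\big\{r:\ \mathbb P(|\omega^\top r-r_0^k|\ge H^{-10})\ge\theta_0/2\big\}.$$
If $|\kappa|\ge H^{-8}$ and $\omega^i\ge1/H$, then $\omega^\top r$ and $\omega^\top(r+\kappa e_i)$ differ by at least $2H^{-10}$. One of them is then at distance at least $H^{-10}$ from $r_0^k$. By (b), Lemma 9 applies to $U_1$ with $S$ the set of all agents, so $U_1$ is visited with probability at least $\iota/14$. The strong Markov property gives
$$\mathbb P(|r_\infty-r_0^k|\ge H^{-10})\ge\iota\theta_0/28 .$$
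For $\delta=H^{-40}$, (7) yields $\mathbb P(Z_\delta\ge H^{-10})\le H^{-8}\le\iota\theta_0/56$. Hence agent $k$ makes an $H^{-40}$-jump with probability at least $\iota\theta_0/56$.

*Step 2: slow contraction for $T$ steps.* Let
$$U_2=\big\{r:\ \mathbb P(\operatorname{osc}(G_Tr)\ge H^{-42}\zeta^T)\ge\theta_1/2\big\}.$$
By (c) and the triangle inequality, Lemma 9 applies to $U_2$ with $S=\{k\}$ and $\delta=H^{-40}$. So $U_2$ is visited with probability at least $\iota^2\theta_0/392$.

Take $r\in U_2$. Consider the first $n\le T$, if there is one, with $\operatorname{osc}(G_nr)<H^{-48}\zeta^n$. Conditionally on the past at that time, (a) and Markov's inequality bound the probability of $\operatorname{osc}(G_Tr)\ge H^{-42}\zeta^T$ by
$$H^{-5}(z/\zeta)^{T-n}\le eH^{-5}\le\theta_1/4 .$$
Thus, with probability at least $\theta_1/4$, there is no such $n$.

Apply this at the hitting time $\tau$ of $U_2$. Since $\operatorname{osc}r_n\ge\operatorname{osc}r_{\tau+n}$ by (6), we need no bound on $\tau$. We obtain, for every non-constant $r_0$,
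$$\mathbb P\big(\operatorname{osc}r_n\ge H^{-48}\zeta^n\operatorname{osc}r_0\ \text{ for all }n\le T\big)\ge\theta:=\frac{\iota^2\theta_0\theta_1}{1568}.\tag{8}$$

*Step 3: restarting.* Set $\tau_0=0$ and $\tau_{j+1}=\tau_j+\ell_j$, where $\ell_j$ is the least $n\ge1$ such that
$$n=T+1\qquad\text{or}\qquad\operatorname{osc}r_{\tau_j+n}<H^{-48}\zeta^n\operatorname{osc}r_{\tau_j}.$$
By (6), the last step of such a period loses at most a factor $\sigma\ge1/H$. Therefore
$$\operatorname{osc}r_n\ge H^{-49(j+1)}\zeta^n\qquad\text{for }\tau_j\le n\le\tau_{j+1}.$$
The $\ell_j$ are bounded, and by (8) their conditional expectations given the past are at least $\theta(T+1)$. The strong law for bounded martingale differences gives $\liminf\tau_j/j\ge\theta(T+1)$ a.s. It follows that
$$\liminf_{n\to\infty}\frac1n\log\operatorname{osc}r_n\ge\log\zeta-\frac{49\log H}{\theta(T+1)}\quad\text{a.s.}$$
Since $1/(T+1)\le\log(z/\zeta)$, the claim follows from (5). ∎

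## VI. Second moments of $A_nA_{n-1}\cdots A_1$

We verify the three conditions of Proposition 10 with one estimate.

For fixed $r$, let $\kappa=(A_1^\top-I)r$. The off-diagonal entries of a column of $A_1$ sum to at most $\beta$, so the Cauchy–Schwarz inequality gives
$$\mathbb E(\kappa^i)^2\le\beta\,\Gamma_i(r).\tag{9}$$
The $\kappa^i$ are either independent, or at most one of them is non-zero. In both cases, for $y\in\mathbb C^p$, the variance of $y^\top\kappa$ is at most $\sum_i|y^i|^2\mathbb E(\kappa^i)^2$. Thus
$$\mathbb E|y^\top(A_1^\top-Q)r|^2\le\beta\sum_i|y^i|^2\,\Gamma_i(r).\tag{10}$$

**Lemma 11.** *Let Assumption 4 hold, and let $z\in(z_0,1]$ satisfy $b=b(z)<1$. Let $y_n=M_ny_0$ with $y_0\in\mathbb C^p$. If $|\mathbb Ey_n^k|^2\le cz^{2n}\pi_k$ for all $n,k$, then for all $n,k$,*
$$\mathbb E|y_n^k|^2\le\frac{cz^{2n}\pi_k}{1-b}.$$

*Proof.* We have the decomposition into martingale differences
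$$y_n^k-\mathbb Ey_n^k=\sum_{m<n}y_m^\top(A_{m+1}^\top-Q)\,Q^{n-1-m}e_k .$$
By orthogonality and (10),
$$\mathbb E|y_n^k|^2\le cz^{2n}\pi_k+\beta\sum_{m<n}\sum_i\mathbb E|y_m^i|^2\,\Gamma_i(Q^{n-1-m}e_k).$$
By induction on $n$ and (1), the second term is at most $cz^{2n}\pi_k\,b/(1-b)$. ∎

The variance estimate behind the next statement is related to those of Frasca and Hendrickx [18].

**Corollary 12.** *If $b(1)<1$ and condition (a) holds, then for all $i$,*
$$\mathbb P\Big(\omega^i\ge\frac1{2pD}\Big)\ge\frac{1-b(1)}{4D}.$$

*Proof.* The variable $\omega^i$ is the bounded limit of $\pi^\top G_ne_i$, which has the law of $(M_n\pi)^i$. Its mean is $\pi_i\ge1/(pD)$. Lemma 11 with $y_0=\pi$, $z=1$ and $c=\pi_{\max}$ bounds its second moment by $D\pi_i^2/(1-b(1))$. The Paley–Zygmund inequality completes the proof. ∎

*Proof of Theorem 1.* In view of Lemma 8 and Proposition 6, only the two outer inequalities in (3) remain.

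By (9), Jensen's inequality and $b<1$,
$$|(Q^{m+1}-Q^m)_{ik}|^2\le\beta\,\Gamma_i(Q^me_k)\le z^{2m}\pi_k/\pi_i .$$
Taking square roots and summing over $m\ge n$ gives
$$|(Q^n)_{ik}-\pi_k|\le\frac{z^n\sqrt{pD\pi_k}}{1-z}.$$
So Lemma 11 applies to $y_0=e_i-e_j$ with $c=4pD/(1-z)^2$, and
$$\mathbb E\|M_n(e_i-e_j)\|_1^2\le\frac{pc\,z^{2n}}{1-b}\le4K^2z^{2n}.$$
By (4), this proves the upper bound. Summing over pairs in (5), it also gives $\mathbb E\operatorname{osc}(G_nr)\le K^3z^n\operatorname{osc}r$.

Next, let $\psi\in\mathbb C^p$ be a zero-sum eigenvector of $Q^\top$ whose eigenvalue has modulus $z_0$. Choose $k$ maximizing $|\psi^k|^2/\pi_k$. Take $\zeta=z_0$, and $T$ as in Proposition 10.

The variable $Y=\psi^\top G_Te_k$ has the law of $(M_T\psi)^k$. Thus $\mathbb E|Y|\ge z_0^T|\psi^k|$, and Lemma 11 with $c=|\psi^k|^2/\pi_k$ gives
$$\mathbb E|Y|^2\le\frac{z^{2T}|\psi^k|^2}{1-b}\le\frac{e^2}{1-b}\,(\mathbb E|Y|)^2 .$$
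Moreover, $|Y|\le\|\psi\|_1\operatorname{osc}(G_Te_k)$ and $\|\psi\|_1\le pD|\psi^k|$. By the Paley–Zygmund inequality,
$$\mathbb P\Big(\operatorname{osc}(G_Te_k)\ge\frac{z_0^T}{2pD}\Big)\ge\frac{1-b}{30}.$$

Since $b(1)\le b$, Corollary 12 applies as well. The conditions of Proposition 10 therefore hold with $H=K^5$, $\theta_0=(1-b)/(4D)$ and $\theta_1=(1-b)/30$. This proves the lower bound, with $C=6\cdot10^7$. ∎

## VII. Choosing the parameter $z$

To take $z$ near $z_0$, we need the slow eigenvectors to be spread out. The following is a variant of the spectral measure bounds of [15]; a proof is included in the Appendix.

**Lemma 13.** *On a connected simple graph with degree ratio $D$, we have $m_k(x)\le8D\sqrt x$ for all $k$ and $x>0$. In particular, $\gamma\ge1/(64p^4)$.*

Let $Q$ be normal with $(Q+Q^*)/2=I-hL$. Let $\xi_l$ be its eigenvalues other than $1$, with eigenvectors $\phi_l$ orthonormal in $\ell^2(\pi)$. Then $1-\operatorname{Re}\xi_l=h\gamma_l$, where the $\gamma_l$ are the non-zero eigenvalues of $L$.

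Put $m_{kl}=\pi_k|\phi_l^k|^2$, so that $\sum_lm_{kl}\le1$. Since $\mathcal E(r)=2\langle r,(I-Q)r\rangle_\pi$, summing the geometric series in (1) gives
$$b(z)=\beta\max_k\sum_lm_{kl}\,\frac{2h\gamma_l}{z^2-|\xi_l|^2}.\tag{11}$$

*Proof of Theorem 2.* The bound on $\mu$ follows from Lemma 13. We have $Q_{ii}=1-h$, so $h\le\beta$, and hence $h<1/2$.

Let $t_l=1-|\xi_l|^2$ and $t=\min_lt_l=1-z_0^2$. Gershgorin's bound $|\xi_l-(1-h)|\le h$ implies
$$h\gamma_l\le2h(1-h)\gamma_l\le t_l\le2h\gamma_l .$$
Choose $\nu=2\mu/\varepsilon\le1/2$ and $z^2=1-(1-\nu)t$. As $\beta/(1-h)\le1-\varepsilon$, (11) gives
$$b(z)\le(1-\varepsilon)\Big(1+\max_k\sum_l\frac{m_{kl}\,t}{t_l-t+\nu t}\Big).$$

The terms with $\gamma_l\le4\gamma$ contribute at most $\mu/\nu=\varepsilon/2$ to the sum. For the other terms $t_l\ge2t$, so $t/(t_l-t)\le4\gamma/\gamma_l$. By Lemma 13, they contribute at most
$$4\gamma\int_{4\gamma}^\infty\frac{m_k(x)}{x^2}\,dx\le32D\sqrt\gamma\le\frac\varepsilon2 .$$
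Hence $b(z)\le1-\varepsilon^2$.

Since $t\le1/2$, we have $\log(z/z_0)\le\nu t\le2\nu|\eta_1|$. Also $1-z\ge t/4\ge h\gamma/4$, so Lemma 13 and $D\le p$ give $\log K=O_\varepsilon(\log(p/h))$. Substituting these estimates into (3) proves the theorem. ∎

## VIII. Directed gossip with large degrees

In this section the protocol is directed gossip, so $h=\beta/p$ and $Q=I-hL$. Constants depend only on $\beta$ and the bound on $D$, and they may change from line to line.

Fix $q\in(2,3]$ such that
$$c_q:=1-\beta^q-(1-\beta)^q>q\beta(1-\beta).\tag{12}$$
Such a $q$ exists: the two sides agree at $q=2$, and $-\log x>1-x$ on $(0,1)$ shows that the left side has the larger derivative there. Put
$$\chi=\frac{q-2}{4q},\qquad\delta=d^{-\chi}.$$
Then $d^{-1/2}\le\delta^6$ and $h\le\delta^{12}$.

Norms and inner products in this section carry the weights $d_i/d\in[1,D]$, where $d_i$ is the degree of $i$. Then $P$ is self-adjoint and $\|v\|_q\le\|v\|_2$. From $\|Pv\|_\infty\le d^{-1/2}\|v\|_2$ and $\|Pv\|_2\le\|v\|_2$ we get
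$$\|Pv\|_q\le\delta^2\|v\|_2 .\tag{13}$$

Suppose that $|f(x)-f(1)|\le\Lambda|1-x|$ on the spectrum of $L$. Then $f(L)=f(1)I+Pg(L)$ for some $g$ with $\|g(L)\|_2\le\Lambda$. Using $(P^2)_{kk}\le1/d$ and (13), we obtain
$$|f(L)_{kk}-f(1)|\le\Lambda\delta^6,\qquad\|f(L)v\|_q\le\big(|f(1)|+\Lambda\delta^2\big)\|v\|_2 .\tag{14}$$

When $\gamma$ is large, we verify condition (c) with a quadratic form in place of an eigenvector.

**Lemma 14.** *If $\delta$ is small enough and $\gamma>1-\beta-\delta$, then both $\lambda_2$ and $\eta_2/2$ equal $-h(1-\beta)+O(h\delta\log p)$.*

*Proof.* Let $a=1-\beta$, $\zeta=1-ha$ and $s=q/2$. Define
$$f(x)=\frac x{\max\{x-a,\delta\}},\qquad X=f(L),\qquad F(r)=\langle r,Xr\rangle .$$
Write $u=r-(\pi^\top r)\mathbf 1$ and $F=F(r)$. We have $f(0)=0$, and $1\le f\le2/\delta$ on the non-zero spectrum of $L$. Thus $\|u\|_2^2\le F\le2\|u\|_2^2/\delta$, which implies
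$$\tfrac14(\operatorname{osc}r)^2\le F\le Cp^2(\operatorname{osc}r)^2 .\tag{15}$$
Also $f(1)=1/\beta$, and (14) applies with $\Lambda=C/\delta$. Hence
$$\beta X_{ii}=1+O(\delta),\qquad\|Xu\|_q\le C\sqrt F .$$

*The first moment.* A step of the chain is $r'=r+\kappa e_i$, where $\kappa=\beta(r^j-r^i)$ and the pair $(i,j)$ has probability $P_{ij}/p$. It changes $F$ by
$$\Delta=\frac{d_i}d\big(2\kappa(Xu)^i+\kappa^2X_{ii}\big).$$
Averaging over $(i,j)$ gives
$$\mathbb E\Delta=2h\big[(1+O(\delta))\langle u,Lu\rangle-\langle Lu,Xu\rangle\big].$$
On the spectrum of $L$ we have $0\le x-(x-a)f(x)\le2\delta f(x)$. Therefore
$$\mathbb EF(r')=(1-2ha+O(h\delta))F=\zeta^2(1+O(h\delta))F .\tag{16}$$

*The moment of order $s$.* As $1<s<2$, we have $(F+\Delta)^s\le F^s+sF^{s-1}\Delta+|\Delta|^s$. Furthermore, $\mathbb E|\kappa|^q\le Ch\|u\|_q^q$ and $\mathbb E|(Xu)^i|^q\le ChF^s$. By the Cauchy–Schwarz inequality,
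$$\mathbb EF(r')^s\le(1-qha+Ch\delta)F^s+Ch\|u\|_q^sF^{s/2}.\tag{17}$$

To control $\|u\|_q$, use the inequality
$$|x+y|^q\le|x|^q+|y|^q+C\big(|x|^{q-1}|y|+|x||y|^{q-1}\big).$$
By reversibility, it gives
$$\mathbb E\|u+\kappa e_i\|_q^q\le(1-c_q/p)\|u\|_q^q+Ch\,\langle|u|^{q-1},P|u|\rangle .$$
By Hölder's inequality and (13), the last term is at most $Ch\delta^2F^s$.

The new centered vector is $u'=u+\kappa e_i-\pi_i\kappa\mathbf 1$. The recentering changes the $q$-th power of the norm by at most $C\|u\|_q^{q-1}|\kappa|\,p^{1/q-1}$. Since $\mathbb E|\kappa|\le Cp^{-1/2}\|u\|_2$ and $p^{1/q-1/2}\le\delta^2$, we conclude that
$$\mathbb E\|u'\|_q^q\le(1-c_q/p)\|u\|_q^q+Ch\delta^2F^s .\tag{18}$$

*Iteration.* Start from any $r_0=e_k$, and set
$$\Phi_n=\zeta^{-qn}\,\mathbb EF(r_n)^s,\qquad\Psi_n=\zeta^{-qn}\,\mathbb E\|u_n\|_q^q .$$
Both are $O(1)$ at $n=0$, and $F(e_k)\ge1/2$. Combine (12), (17) and (18) with $\zeta^q\ge1-qha$. For some constant $c_0>0$, this gives
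$$\Psi_{n+1}\le(1-c_0h)\Psi_n+Ch\delta^2\Phi_n,\qquad\Phi_{n+1}\le(1+Ch\delta)\Phi_n+Ch\sqrt{\Psi_n\Phi_n}.$$

Let $z=\zeta e^{Bh\delta}$ with a large constant $B$, so that $T=\lfloor1/(Bh\delta)\rfloor$. Put $\Phi=\max_{n\le T}\Phi_n$. The first recursion gives $\Psi_n\le C(1-c_0h)^n+C\delta^2\Phi$ for $n\le T$. Summing the second one then yields
$$\Phi\le C+C\sqrt\Phi+Ch\delta T\,\Phi .$$
For large $B$ the last coefficient is at most $1/2$, so $\Phi\le C$.

On the other hand, (16) gives $\mathbb EF(r_T)\ge\zeta^{2T}/C$. By Hölder's inequality,
$$\mathbb P\big(F(r_T)\ge\tfrac12\mathbb EF(r_T)\big)\ge\left(\frac{(\frac12\mathbb EF(r_T))^s}{\mathbb E[F(r_T)^s]}\right)^{1/(s-1)}\ge\frac1C .$$
By (15), condition (c) of Proposition 10 holds with $H=Cp$ and a constant $\theta_1$.

For large $B$, (16) also gives $\mathbb EF(G_nr)\le z^{2n}F(r)$ for every $r$. By (15), this proves condition (a). It also shows that $\mathbb E\|(I-J)G_n\|^2=O(z^{2n})$, so $\eta_2/2\le\log z$ by (4).

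For small $\delta$ we have $1-z\ge ha/2$, and Lemma 5 gives $b(1)\le(1+\beta)/2$. Corollary 12 then provides condition (b) with a constant $\theta_0$. Proposition 10 yields $\lambda_2\ge\log\zeta-Ch\delta\log p$, which completes the proof. ∎

*Proof of Theorem 3.* We have $\min\{\gamma,\delta\}\le(\gamma/d)^{\chi/(1+\chi)}$. So this minimum is small when $d/\gamma$ is large, and $p$ is then large by Lemma 13. It suffices to prove a relative error $O\big(\sqrt{\min\{\gamma,\delta\}}\,\log p\big)$.

If $\gamma\le\delta$, this follows from Theorem 2 with $\varepsilon=(1-\beta)/2$, because $\eta_1=\log(1-h\gamma)$. If $\gamma>\delta$ and $\gamma>1-\beta-\delta$, it follows from Lemma 14.

In the remaining case, $\delta<\gamma\le1-\beta-\delta$. Put
$$a=\gamma-\delta^4,\qquad z=1-ha,\qquad f(x)=\frac x{x-a}.$$
Since
$$f(x)-f(1)=\frac{a(1-x)}{(x-a)(1-a)},$$
(14) applies with $\Lambda=1/(\beta\delta^4)$. Also $\beta f(1)\le\beta/(\beta+\delta)\le1-\delta$. By (11), for small $\delta$,
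$$b(z)\le\frac{\beta\max_kf(L)_{kk}}{1-2h}\le\frac{1-\delta+\delta^2}{1-2h}\le1-\frac\delta2 .$$
Here $\log(z/z_0)=O(h\delta^4)$ and $\log K=O(\log p)$. By Theorem 1, both $\lambda_2$ and $\eta_2/2$ are within $O(h\delta^2\log p)$ of $\log(1-h\gamma)$. As $\gamma>\delta$, the relative error is $O(\delta\log p)$. ∎

## IX. Examples

*Tori.* Fix $m$ and $\beta$, and consider gossip on $\mathbb Z_N^m$ with $N$ large. The recipient is uniform either among all $2m$ neighbors or among the $m$ neighbors in the positive directions. In both cases $Q$ is normal, and the symmetrization is the same.

The eigenvectors are characters, so $m_{kl}=1/p$. For a frequency $l$ with $|l_j|\le N/2$ we have $\gamma_l\ge8|l|^2/(mN^2)$, while $\gamma\le20/(mN^2)$. Hence $\mu\le7^m/p$, and Theorem 2 gives
$$\lambda_2=\frac{\eta_2}2\Big(1+O\Big(\frac{\log p}p\Big)\Big).$$

*Geometric graphs.* Suppose that neighbors are at distance at most $r$ in the plane, and that one coordinate of the positions has $\pi$-variance at least a fixed $v>0$. Using this coordinate as a test function gives $\gamma\le r^2/(2v)$.

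If $D^2r\log p\to0$, Theorem 2 shows that $\eta_2/2$ is asymptotically exact for all three strategies of [6]. These send $1/2$ to one neighbor, split $1/2$ between two neighbors, or send $1/4$ twice as often. Per unit of time, all three have the leading rate $-\gamma/(2p)$. This is consistent with the absence of a stable ordering in the simulations of [6] on such graphs.

*Well-connected graphs.* In the range of Theorem 3, the first and third strategies have leading rates $-\min\{\gamma,1/2\}/(2p)$ and $-\min\{\gamma,3/4\}/(2p)$ per unit of time. To leading order, the smaller and more frequent messages are better exactly when $\gamma>1/2$. An advantage of this strategy on dense graphs was observed numerically in [6].

## X. Conclusion

We have enclosed the a.s. convergence rate of local ratio consensus protocols between two computable bounds, valid for every non-constant input. The upper bound $\eta_2/2$ of [6] turns out to be asymptotically exact on slowly mixing graphs with comparable degrees. For directed gossip it is also asymptotically exact for large degrees, where the rate stops following the spectral gap at $\gamma=1-\beta$.

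The constants have not been optimized, and the lower bound is not numerically useful at the network sizes simulated in [6]. Our results do not decide asymptotic exactness on expanders of bounded degree, nor whether the factor $\log p$ can be removed.

## XI. Appendix

*Proof of Lemma 5.* The Cauchy–Schwarz inequality gives $((Qr-r)^i)^2\le(1-Q_{ii})\Gamma_i(r)$. By stationarity of $\pi$,
$$\|r\|_\pi^2-\|Qr\|_\pi^2=\sum_i\pi_i\big[\Gamma_i(r)-((Qr-r)^i)^2\big]\ge\mathcal E(r)\min_iQ_{ii}.$$
Apply this to $r=Q^ne_k$ and sum over $n$. The left sides telescope to at most $\pi_k$. ∎

*Proof of Lemma 8.* Let $y_n=N_nx_0=x_n-\bar xw_n$. The sum in (2) lies between $\|y_n\|_1/p$ and $\|y_n\|_1/\min_iw_n^i$. By Proposition 6, it suffices to verify the conditions of Proposition 7 on the zero-sum subspace $V$.

By (6), $A_1^\top$ has a uniformly bounded inverse on $\mathbb R^p/\mathbb R\mathbf 1$. By duality, the same holds for $A_1$ on $V$.

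Let $V'\subset V$ be an invariant subspace containing a vector $y$ with $y^i\ne0$. Take any $a\ne e_i$ in the support of the $i$-th column of $A_1$. For both types of protocol, $I+(a-e_i)e_i^\top$ belongs to the support of $A_1$. Applying this matrix to $y$ shows that $a-e_i\in V'$.

Averaging over $a$ gives $(Q^\top-I)e_i\in V'$, and this vector is non-zero at every out-neighbor of $i$. Since $Q$ is irreducible, repeating the argument puts all columns of $Q^\top-I$ in $V'$. These columns span $V$. ∎

*Proof of Lemma 13.* We may assume that $x\le1/2$ and $m_k(x)>0$. Let $d=\min_id_i$ and $v=\sum_id_i$. Let $f$ be the spectral projection of $e_k$ corresponding to $(0,x]$, normalized in $\ell^2(\pi)$, and put $a=f^k>0$. Then $m_k(x)=d_ka^2/v$, and
$$\sum_id_if^i=0,\qquad\sum_id_i(f^i)^2=v,\qquad\sum_{\text{edges }ij}(f^i-f^j)^2\le xv,\qquad(Pf)^k\ge\frac a2 .$$

Let $\ell\ge1$ be the distance from $k$ to the non-empty set $\{i:f^i\le a/2\}$. The Cauchy–Schwarz inequality along a shortest path gives $a^2/(4\ell)\le xv$.

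We also have $d^2\ell a^2/16\le v$. For $\ell=1$, this follows from $\sum_{j\sim k}(f^j)^2\ge d_ka^2/4$. For $\ell\ge2$, take the vertices of the path at distances $0,3,6,\dots$ from $k$, up to at most $\ell-2$. There are at least $\ell/4$ of them, their neighborhoods are disjoint, and $f>a/2$ on these neighborhoods. This again gives the inequality.

Multiplying the two estimates yields $a^2\le8v\sqrt x/d$, which is the first claim. The second follows from $\sum_km_k(\gamma)\ge1$ and $D\le p$. ∎
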